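# What can be learned from a detrended time series: minimax bounds when the regressors are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we observe only the least squares residuals of a regression with $n$ observations, stationary Gaussian errors and at most $p$ nonrandom regressors, which are not disclosed. Let the spectral density of the errors be of order $|\lambda|^{-2d}$, $0\le d<1/2$. We show that it cannot be consistently distinguished, uniformly over designs, from any spectral density within $L^1$ distance $c(p/n)^{1-2d}$ of it. Together with matching upper bounds, this determines the minimax rates of estimation from a detrended series. For identifiable ARFIMA models with largest memory parameter $d$, the rate is $n^{-1/2}+(p/n)^{1-2d}$, so one unknown regressor rules out uniform root-$n$ estimation when $d>1/4$. For the inverse autocovariance matrix under spectral norm, the rate is $(\log n/n)^{\alpha/(2\alpha+1)}+(p/n)^{(1-2d)\alpha/(\alpha+1)}$ when the short-memory factor is $\alpha$-Hölder and the memory parameter is either zero or ranges over $[d_1,d]$ with $d_1>0$. We also find the critical proportion of regressors at which detrended white noise can imitate a given positive continuous spectral density.

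AMS 2020 subject classifications: Primary 62M10; secondary 62C20, 62M15, 15B05

KEY WORDS: Detrended time series; Long memory; Minimax lower bounds; Random projections; Inverse autocovariance matrix; Spurious autocorrelation.

## 1 INTRODUCTION

Let the observations follow the regression model
$$\mathbf y=X\boldsymbol\beta+\mathbf z, \tag{1.1}$$
where $X$ is a nonrandom $n\times p$ matrix of any rank, $1\le p\le n$, and $\mathbf z=(z_1,\dots,z_n)'$ comes from a zero-mean stationary process. Put $R_n=E(\mathbf z\mathbf z')$ and let $P_X$ be the orthogonal projection onto the column space of $X$. The detrended series is
$$\hat{\mathbf z}=(I-P_X)\mathbf y=(I-P_X)\mathbf z. \tag{1.2}$$

Cheng, Ing and Yu (2015) point out that $\hat{\mathbf z}$ is often all that an analyst receives. For fixed $p$, they prove inverse moment bounds for its sample autocovariance matrices, and deduce moment convergence of estimators of the predictor coefficients and of $R_n^{-1}$. Their estimators make no use of $X$. Ing, Chiou and Guo (2016) obtain rates in probability for such an estimator of $R_n^{-1}$ without conditions on the design.

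The error bounds in both papers involve $n^{2d-1}$, where $d$ is the memory parameter. This quantity overtakes $n^{-1/2}$ at $d=1/4$, and one might attribute its presence to the choice of estimator. When $\mathbf z$ is observed, Whittle and maximum likelihood estimators remain root-$n$ consistent for $d>1/4$ (Fox and Taqqu (1986), Dahlhaus (1989)). Koul and Surgailis (2000) give conditions under which the residual-based Whittle estimator is asymptotically normal, and note that the rate of the regression estimator matters. These results concern particular procedures. They do not say how much information is lost when a series is released in detrended form.

The objective of this paper is to measure that loss for Gaussian errors. We consider all procedures that use $\hat{\mathbf z}$ but not $X$, and judge them by their worst performance over $X$. The answer is governed by
$$\varepsilon_n=(p/n)^{1-2d}, \tag{1.3}$$
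which is the order of the variance carried by the $p$ lowest Fourier frequencies. Theorem 1 shows that detrending can conceal *every* change of the spectral density whose $L^1$ norm is a small multiple of $\varepsilon_n$, whatever its shape and location. This gives a lower bound for any parameter of the error process. Theorems 2 and 3 show that the bound is attained, and give the minimax rates
$$n^{-1/2}+\varepsilon_n\qquad\text{and}\qquad(\log n/n)^{\alpha/(2\alpha+1)}+\varepsilon_n^{\alpha/(\alpha+1)} \tag{1.4}$$
for ARFIMA parameters and for $R_n^{-1}$ over Hölder classes, respectively, for all $1\le p\le n$. In particular, no procedure avoids $n^{2d-1}$ uniformly over designs, even when $p=1$. Disclosing that one regressor restores root-$n$ estimation of the ARFIMA parameters (Remark 3).

The main difficulty is the lower bound. The design cannot depend on the errors and removes at most $p$ dimensions. Yet it must reshape the spectrum at many more than $p$ frequencies, and it must do so at the level of the joint distribution of $\hat{\mathbf z}$. We draw the columns of $X$ from a Gaussian law and reweight by $\det(X'X)^{-1}$. The weight cancels a Jacobian and allows us to compare the law of $\hat{\mathbf z}$ with that of
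$$K\mathbf z+\sigma\{K(I-K)\}^{1/2}\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,I), \tag{1.5}$$
where $0<K<I$ can be prescribed and about $\operatorname{tr}(I-K)$ regressors are used. We then solve a matrix Riccati equation for $K$, so that two different error processes produce the same output.

Related ideas occur elsewhere. Dereziński, Liang, Liao and Mahoney (2020) approximate the mean of a random residual projection, which corresponds to $K$ in (1.5). Dereziński, Liang and Mahoney (2020) use other determinantal weights to obtain exact formulas for random designs. The role of the $L^1$ distance in our results parallels that of total variation in Huber's contamination model; see Chen, Gao and Ren (2018).

The paper proceeds as follows. Section 2 constructs the random designs and proves Theorem 1. Section 3 establishes (1.4) and determines when serial correlation can be an artifact of detrending. Three technical arguments are given in the Appendix.

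## 2 Resolution bounds

For an integrable function $h$ on $[-\pi,\pi]$, let $T_n(h)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int h(\lambda)e^{i(s-t)\lambda}d\lambda$, and let $\|h\|_1=(2\pi)^{-1}\int|h|$. A spectral density is an even nonnegative function with finite positive integral, normalized so that $R_n=T_n(f)$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\|\cdot\|$ for the Euclidean norm. Splitting $h$ into positive and negative parts gives
$$\|T_n(h)\|_*\le n\|h\|_1. \tag{2.1}$$

Fix $0\le d<1/2$ and $L\ge1$, and define
$$\mathcal S(\delta,L)=\{f:\ L^{-1}|\lambda|^{-2\delta}\le f(\lambda)\le L|\lambda|^{-2\delta},\ 0<|\lambda|\le\pi\}.$$
The following assumption is in force throughout, and $n\ge3$.

**(A1).** The process $\{z_t\}$ is Gaussian. Tests and estimators are functions of $\hat{\mathbf z}$. They may depend on $p$ and on the model for the errors, but not on $X$.

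Suprema over $X$ range over all $n\times p$ matrices. The letters $c$ and $C$ denote positive constants that may depend on $d$, $L$ and the model, but never on $n$, $p$ or $X$.

**Lemma 1.** *If $f\in\mathcal S(d,L)$, the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $T_n(f)$ satisfy $c(n/j)^{2d}\le\mu_j\le C(n/j)^{2d}$. In particular, $\mu_1+\dots+\mu_p\le Cn\varepsilon_n$.*

**Proof.** See Appendix.

For a symmetric matrix $A$, (1.2) gives
$$|\hat{\mathbf z}'A\hat{\mathbf z}-\mathbf z'A\mathbf z|\le2\|P_XA\mathbf z\|\,\|P_X\mathbf z\|+\|A\|_2\|P_X\mathbf z\|^2. \tag{2.2}$$
If $f\le C|\lambda|^{-2d}$, Lemma 1 and Ky Fan's maximum principle imply
$$E\|P_X\mathbf z\|^2\le Cn\varepsilon_n,\qquad E\|P_XA\mathbf z\|^2\le C\|A\|_2^2\,n\varepsilon_n. \tag{2.3}$$
Thus detrending moves a bounded quadratic form by $O(n\varepsilon_n)$. Our main theorem says that it can hide any change of covariance of this size. Define the testing error
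$$e_n(f,g)=\inf_{E}\max\Big\{\sup_XP_{f,X}(\hat{\mathbf z}\in E),\ \sup_XP_{g,X}(\hat{\mathbf z}\notin E)\Big\},$$
where $E$ ranges over Borel sets.

**Theorem 1.** *Assume* (A1). *Let $f\in\mathcal S(d,L)$, let $g$ be any spectral density, and put $\Delta=T_n(g)-T_n(f)$.*

(i) *There are $c_0,c_1>0$, depending only on $d$ and $L$, such that $\|\Delta\|_*\le c_0n\varepsilon_n$ implies $e_n(f,g)\ge c_1$. This applies whenever $\|g-f\|_1\le c_0\varepsilon_n$.*

(ii) *If $g\le L|\lambda|^{-2d}$, then $e_n(f,g)\le C\{n\varepsilon_n+(n\log n)^{1/2}\}/\|\Delta\|_*$.*

A residual always satisfies $\hat{\mathbf z}'(\mathbf z-\hat{\mathbf z})=0$. This motivates the following notation. For a nondegenerate centered Gaussian pair $(\mathbf z,\mathbf w)$ in $\mathbb R^m\times\mathbb R^m$, put $Y=\mathbf w'(\mathbf z-\mathbf w)$, and let $q(\mathbf w)$ be the conditional density of $Y$ at zero given $\mathbf w$. If $j(z,w)$ is the joint density, then
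$$E\{1_E(\mathbf w)q(\mathbf w)\}=\int_E\frac1{\|w\|}\int_{v\perp w}j(w+v,w)\,dv\,dw. \tag{2.4}$$

**Lemma 2.** *Let $\mathbf z\sim N(0,\Sigma)$, $\Sigma>0$, and $\boldsymbol\xi\sim N(0,I)$ be independent vectors in $\mathbb R^m$. Consider either of the following cases.*

(a) *$S$ is positive definite and dominates an orthogonal projection of rank three. Put*
$$r=1,\qquad \mathbf w_\sigma=\mathbf z+\sigma S^{1/2}\boldsymbol\xi,\qquad A_0=1.$$

(b) *$0<D<I$, $K=I-D$ and $\tau=\operatorname{tr}(KD)\ge12$. With a suitable absolute constant $c>0$, put*
$$r=\lfloor\operatorname{tr}D\rfloor+1,\qquad \mathbf w_\sigma=K\mathbf z+\sigma(KD)^{1/2}\boldsymbol\xi,\qquad A_0=c\,\tau^{3/2}r^{-1/2}.$$

*Then there is a random $m\times r$ matrix $X$, independent of $\mathbf z$, such that for every Borel set $E$,*
$$P\{(I-P_X)\mathbf z\in E\}\ge A_0\int_0^\infty E\{1_E(\mathbf w_\sigma)q_\sigma(\mathbf w_\sigma)\}\,d\sigma^2, \tag{2.5}$$
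*where $q_\sigma$ is the function $q$ of the pair $(\mathbf z,\mathbf w_\sigma)$.*

**Proof.** In case (b), set $S=DK^{-1}$. Let $E_0$ denote expectation when the columns of $X$ are independent $N(0,S)$ vectors, independent of $\mathbf z$. Put $Z=E_0\det(X'X)^{-1}$ and $\nu=(r-1)/2$. In case (a), $Z\le E(1/\chi^2_3)=1$. In case (b), the Appendix shows that
$$Z\le\frac{C\,2^{-r}\tau^{-3/2}\det K}{\Gamma(r/2)\Gamma(\nu)} \tag{2.6}$$
with an absolute constant $C$. Give $X$ the law with density $Z^{-1}\det(X'X)^{-1}$ relative to this Gaussian law.

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. Let $F\ge0$ be bounded and continuous, and let $\chi$ be a probability density on $\mathbb R^r$. Evaluate $\int E_0\{F(\mathbf z-Xb)\chi(X'(\mathbf z-Xb))\}\,db$ in two ways: by substituting $\zeta=X'(\mathbf z-Xb)$ for $b$, and by substituting $w=\mathbf z-Xb$ for $\mathbf z$. This gives
$$E_0\Big[\frac{\int F(\hat{\mathbf z}+X(X'X)^{-1}\zeta)\chi(\zeta)\,d\zeta}{\det(X'X)}\Big]=\int F(w)\int E_0\{\phi_\Sigma(w+Xb)\chi(X'w)\}\,db\,dw.$$
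Let the support of $\chi$ shrink to the origin. Dominated convergence on the left and Fatou's lemma on the right show that the law of $\hat{\mathbf z}$ dominates the measure $Z^{-1}J(w)\,dw$, where
$$J(w)=(2\pi w'Sw)^{-r/2}\int E_0\{\phi_\Sigma(w+Xb)\mid X'w=0\}\,db.$$
The integrand depends on $b$ only through $\sigma=\|b\|$, so we may take $Xb$ to be $\sigma$ times the first column. Polar coordinates and the substitution $v=Xb$ yield
$$J(w)=\frac{\pi^{r/2}}{\Gamma(r/2)}\int_0^\infty\Big(\frac{\sigma^2}{2\pi w'Sw}\Big)^{\nu}\frac1{\|w\|}\int_{v\perp w}\phi_{\sigma^2S}(v)\,\phi_\Sigma(w+v)\,dv\,d\sigma^2. \tag{2.7}$$
When $r=1$, (2.4), (2.7) and $Z\le1$ prove (2.5).

In case (b), the inequality $x^\nu e^{-x}\le(\nu/e)^\nu$ gives
$$\Big(\frac{\sigma^2}{2\pi w'Sw}\Big)^{\nu}\ge\Big(\frac e{4\pi\nu}\Big)^{\nu}\exp\Big(-\frac{w'Sw}{2\sigma^2}\Big).$$
For $v\perp w$ and $z=w+v$, we have $w-Kz=Dw-Kv$, and hence
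$$(w-Kz)'(KD)^{-1}(w-Kz)=w'Sw+v'S^{-1}v.$$
It follows that
$$\phi_{\sigma^2S}(v)\exp\{-w'Sw/(2\sigma^2)\}=(\det K)\,\phi_{\sigma^2KD}(w-Kz).$$
The last density is that of $\mathbf w_\sigma$ given $\mathbf z=z$. By (2.4), (2.6) and (2.7), inequality (2.5) therefore holds with the constant
$$\frac{\pi^{r/2}\det K}{Z\,\Gamma(r/2)}\Big(\frac e{4\pi\nu}\Big)^{\nu}\ge c\,\tau^{3/2}\,\Gamma(\nu)(e/\nu)^\nu\ge c\,\tau^{3/2}r^{-1/2},$$
where the last step is Stirling's inequality. □

We use Lemma 2 together with a simple observation. Suppose that a Gaussian pair $(\mathbf z,\mathbf w)$, an integer $k\ge1$ and a matrix $\Xi>0$ satisfy
$$\|\Xi^{-1/2}\{\operatorname{Cov}(\mathbf w)-\Xi\}\Xi^{-1/2}\|_F\le\tfrac14,\qquad EY^2\le Ck,\qquad \mathbf w'\operatorname{Cov}(\mathbf z\mid\mathbf w)\mathbf w\succeq c\chi^2_k, \tag{2.8}$$
where $\succeq$ denotes stochastic order. Then
$$N(0,\Xi)(E)\ge\tfrac14\quad\Longrightarrow\quad E\{1_E(\mathbf w)q(\mathbf w)\}\ge c'k^{-1/2}, \tag{2.9}$$
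with $c'>0$ depending only on $c$ and $C$. Indeed, Pinsker's inequality and the first condition give $P(\mathbf w\in E)\ge1/8$. Given $\mathbf w$, the variable $Y$ is normal with variance $\mathbf w'\operatorname{Cov}(\mathbf z\mid\mathbf w)\mathbf w$. By the other two conditions, with probability at least $15/16$ this variance is of exact order $k$ and the squared conditional mean is $O(k)$. On that event $q(\mathbf w)$ is of order $k^{-1/2}$, which proves (2.9).

**Proof of Theorem 1.** Write $\Sigma_0=T_n(f)$ and $\Sigma_1=T_n(g)$.

For (ii), take $A=\operatorname{sign}(\Delta)$, so that $\operatorname{tr}(A\Sigma_1)-\operatorname{tr}(A\Sigma_0)=\|\Delta\|_*$. Under hypothesis $i$, Lemma 1 bounds the standard deviation of $\mathbf z'A\mathbf z$ by
$$\sqrt2\,\|\Sigma_i\|_F\le C\{n^{2d}+(n\log n)^{1/2}\}.$$
Compare $\hat{\mathbf z}'A\hat{\mathbf z}$ with the midpoint of the two traces. Since $n^{2d}\le n\varepsilon_n$, the claim follows from (2.2), (2.3) and Markov's inequality.

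For (i), we construct under each hypothesis a random design with at most $p$ columns, independent of $\mathbf z$. Let $P_0$ and $P_1$ be the resulting laws of $\hat{\mathbf z}$. We shall find a probability measure $G$ such that
$$G(E)\ge\tfrac12\quad\Longrightarrow\quad\min\{P_0(E),P_1(E)\}\ge c_1. \tag{2.10}$$
Applying (2.10) to a rejection region or to its complement proves (i).

Let $\eta>0$ be a small constant and put $k=\lfloor\delta_0p\rfloor$, where $0<\delta_0\le1/8$. We choose $\eta$ first, then $\delta_0$, and then $c_0$. Steps 1–4 treat $k\ge60$, and Step 5 treats the remaining, bounded, values of $p$.

*Step 1: reduction to block diagonal form.* A symmetric form with eigenvalues $\mu_1\ge\dots\ge\mu_{2j}$ equals $\mu_jI$ on some $j$-dimensional subspace. To see this, choose for each $l\le j$ a unit vector with Rayleigh quotient $\mu_j$ in the span of the $l$th and $(l+j)$th eigenvectors. This is a special case of the imbedding theorem of Fan and Pall (1957).

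If $d>0$, let $U_0$ and $U$ be spanned by the eigenvectors of $\Sigma_0$ belonging to its $4k$ and $\lfloor p/2\rfloor$ largest eigenvalues, respectively. If $d=0$, let $U_0=U$ correspond to its $4k$ smallest eigenvalues. Applying the preceding fact first to $\Sigma_0$ and then to $\Sigma_1$, we obtain a $k$-dimensional subspace $B\subset U_0$ on which $\Sigma_i$ compresses to $\Lambda_iI$, $i=0,1$. Lemma 1 gives $\Lambda_0\asymp(n/k)^{2d}$.

Rescale the data so that $\Lambda_0=1$. For small $c_0$ we then have $\|\Delta\|_*\le\eta^2k$. Hence $|\Lambda_1-1|\le\eta^2$, and at most $k$ eigenvalues of $\Delta$ exceed $\eta$ in absolute value. Let $U_1$ be spanned by their eigenvectors, and set
$$V=(U+\Sigma_1B+U_1)^\perp.$$
Include a basis of $(B\oplus V)^\perp$ in both designs. This uses at most $p/2+2k$ columns. It leaves a vector in $B\oplus V$, again denoted by $\mathbf z$, with covariance $\Lambda_iI\oplus\Omega_i$, where
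$$\|\Omega_1-\Omega_0\|_2\le\eta,\qquad\|\Omega_1-\Omega_0\|_*\le\eta^2k.$$

If $d>0$, Lemma 1 gives $\|\Omega_0\|_2\le C\delta_0^{2d}\le\eta$ for small $\delta_0$. If $d=0$, then $I\le\Omega_0\le L^2I$. Put $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. In both cases,
$$\varsigma(\tfrac12\sigma^2I-\Omega_i)\ge0.4\,I\qquad\text{for }\sigma^2\in[0.9,1.1],\ i=0,1. \tag{2.11}$$

*Step 2: the common law.* Write $\varsigma(\Omega_1-\Omega_0)=H_1-H_2$, where $H_1$ and $H_2$ are positive definite, with norms at most $2\eta$ and traces at most $\eta k$. It suffices to add a very small multiple of $I$ to the positive and negative parts. For $s\in\mathbb R^2$, put
$$H(s)=s_1H_1+s_2H_2,\qquad s^{(0)}=s,\qquad s^{(1)}=s+(-1,1).$$
Then
$$\Xi_s=\tfrac12I\oplus\{\Omega_i+\varsigma H(s^{(i)})\} \tag{2.12}$$
does not depend on $i$. Let $G$ be the uniform mixture of $N(0,\Xi_s)$ over $s\in[3,4]^2$.

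*Step 3: the random design.* Fix $i$ and write $\Omega=\Omega_i$ and $\Sigma=\Lambda_iI\oplus\Omega$. Draw $u$ uniformly from $[1,6]^2$ and put $H=H(u)$, so that $\|H\|_2\le24\eta$. For each $\sigma^2\in[0.9,1.1]$, we seek $D=(1-b)I\oplus D_V$ such that, with $K=I-D$,
$$K\Sigma K+\sigma^2KD=\tfrac12I\oplus(\Omega+\varsigma H). \tag{2.13}$$

On $B$ the equation reads $b^2\Lambda_i+\sigma^2b(1-b)=1/2$. Its left side increases on $[0,1]$, and its solution lies in $[0.45,0.56]$. On $V$, with $W$ denoting the matrix on the left of (2.11), the equation reads
$$WD_V+D_VW=H+\varsigma D_V(\sigma^2I-\Omega)D_V. \tag{2.14}$$
The inverse of $M\mapsto WM+MW$ is $M\mapsto\int_0^\infty e^{-xW}Me^{-xW}dx$, which has norm at most $5/4$. For small $\eta$, the contraction principle therefore gives a unique symmetric solution with $\|D_V\|_2\le50\eta$, continuous in $(u,\sigma^2)$.

If $D_Vv=\mu v$ and $\|v\|=1$, then (2.14) gives
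$$\mu\{2v'Wv-\varsigma\mu\,v'(\sigma^2I-\Omega)v\}=v'Hv.$$
The expression in braces is at least $1/2$. Hence $D_V>0$ and $\operatorname{tr}D_V\le2\operatorname{tr}H\le24\eta k$. Consequently,
$$\operatorname{tr}\{KD(\Sigma-\sigma^2I)\}=kb(1-b)(\Lambda_i-\sigma^2)+O(\eta k). \tag{2.15}$$
This is positive at $\sigma^2=0.9$ and negative at $\sigma^2=1.1$. Let $\sigma_0^2$ be its smallest zero, a Borel function of $u$, and fix $D$ and $K$ at their values for $\sigma_0^2$.

We have $0.24k\le\tau\le k$ and $r\le k$. Given $u$, add the $r$ random columns in $B\oplus V$ supplied by Lemma 2(b). The design has at most $p/2+3k\le p$ columns, and $A_0\ge ck$.

*Step 4: proof of* (2.10). In (2.5), retain only $\sigma^2=\sigma_0^2(1+y)$ with $|y|\le ak^{-1/2}$, where $a>0$ is a small constant. Suppose that $(1+y)u=s^{(i)}$ for some $s\in[3,4]^2$. We verify (2.8) for $\mathbf w_\sigma$ and $\Xi_s$.

By (2.12) and (2.13),
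$$\operatorname{Cov}(\mathbf w_\sigma)-\Xi_s=y\big[\sigma_0^2b(1-b)I\oplus(D_V\Omega+\Omega D_V-D_V\Omega D_V)\big].$$
The $V$-block $\Xi_V$ of $\Xi_s$ dominates $\Omega/2$. It also dominates $(\Omega+\varsigma H)/2$, which is at least $D_V/4$ by (2.13). Therefore
$$\|\Xi_V^{-1/2}D_V\Omega\,\Xi_V^{-1/2}\|_F\le\|\Xi_V^{-1/2}D_V^{1/2}\|_2\,\|D_V^{1/2}\|_F\,\|\Omega^{1/2}\|_2\,\|\Omega^{1/2}\Xi_V^{-1/2}\|_2\le Ck^{1/2}.$$
The term $D_V\Omega D_V$ is bounded by the same factorization, and the $B$-block also contributes $O(k^{1/2})$. The first condition in (2.8) follows for small $a$.

With $\mathbf e=\sigma(KD)^{1/2}\boldsymbol\xi$, we have
$$Y=\mathbf z'KD\mathbf z+\mathbf e'(D-K)\mathbf z-\mathbf e'\mathbf e.$$
By the choice of $\sigma_0$, $EY=-y\sigma_0^2\tau=O(k^{1/2})$. Each of the three terms has variance $O(\tau)$, because $\|\Sigma\|_2\le C$. This gives the second condition.

Finally, $\operatorname{Cov}(\mathbf z\mid\mathbf w_\sigma)$ and $\operatorname{Cov}(\mathbf w_\sigma)$ are block diagonal, and their $B$-blocks are multiples of $I$ bounded away from zero. This gives the third condition.

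Now let $G(E)\ge1/2$. The set of $s\in[3,4]^2$ with $N(0,\Xi_s)(E)\ge1/4$ has area at least $1/3$. For each retained $y$, the corresponding points $u=s^{(i)}/(1+y)$ form a subset of $[1,6]^2$ of area at least $1/4$. Averaging (2.5) over $u$ and using (2.9), we obtain
$$P_i(E)\ge ck\int_{|y|\le ak^{-1/2}}k^{-1/2}\,dy\ge c_1.$$

*Step 5: bounded $p$.* One column now suffices. Rescale so that the third largest eigenvalue of $\Sigma_0$ is one. By Lemma 1, for small $c_0$ we have $\|\Delta\|_*\le\eta^2$ and $\|\Sigma_i\|_2\le C$. Let $\Pi_i$ project onto three leading eigenvectors of $\Sigma_i$. Weyl's inequality gives $\Sigma_i\ge\Pi_i/2$.

Write $\Delta=H_1-H_2$, with $H_1,H_2$ positive definite and of trace at most $\eta$. Define $H(s)$, $s^{(i)}$ and $G$ as before, now with $\Xi_s=\Sigma_i+H(s^{(i)})$. Put $a=1/20$ and suppose $\eta\le a$. Draw $u$ uniformly from $[1,6]^2$ and apply Lemma 2(a) with
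$$S=\Pi_i+H(u)/a. \tag{2.16}$$

Retain $\sigma^2=a(1+y)$ with $|y|\le0.1$. If $(1+y)u=s^{(i)}$, then $\operatorname{Cov}(\mathbf w_\sigma)=\Xi_s+\sigma^2\Pi_i$, so the Frobenius norm in (2.8) is at most $2\sqrt3\,\sigma^2<1/4$. Since $\operatorname{tr}S\le15$, we have $EY^2\le C$. Both $\Sigma_i$ and $\sigma^2S$ dominate $c\Pi_i$, so monotonicity of the parallel sum gives
$$\operatorname{Cov}(\mathbf z\mid\mathbf w_\sigma)=\{\Sigma_i^{-1}+(\sigma^2S)^{-1}\}^{-1}\ge(c/2)\Pi_i.$$
As $\operatorname{Cov}(\mathbf w_\sigma)\ge\Pi_i/2$, (2.8) holds with $k=1$. The last paragraph of Step 4, with $A_0=1$, again yields (2.10). □

**Remark 1.** Let $\vartheta(f)$ be any parameter with values in a normed space. An estimator defines a test by choosing the nearer of $\vartheta(f)$ and $\vartheta(g)$. Hence, if $f\in\mathcal S(d,L)$ and $\|g-f\|_1\le c_0\varepsilon_n$, every estimator satisfies
$$\max_{h\in\{f,g\}}\sup_XE_{h,X}\|\hat\vartheta-\vartheta(h)\|\ge\tfrac12c_1\|\vartheta(f)-\vartheta(g)\|. \tag{2.17}$$
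This bound carries over to any error model containing the two Gaussian processes.

**Remark 2.** For $d>0$ and $p=1$, the lower bound persists under the design condition (C2) of Cheng, Ing and Yu (2015). With their $\delta_2=2$, that condition asks that the first $\lfloor\delta_1n\rfloor$ coordinates of the regressor $\mathbf x$ carry less than half of $\|\mathbf x\|^2$. By $\Pi_i\le2\Sigma_i$ and Lemma 1, the trace of (2.16) over those coordinates is $O(\delta_1^{2d}+\eta)$. Moreover, $\|\mathbf x\|^2\succeq\chi_3^2$ before reweighting, so the weights $Z^{-1}\|\mathbf x\|^{-2}\le15\|\mathbf x\|^{-2}$ are uniformly integrable. The constant $c_1$ of Step 5 does not depend on $\eta$. For small $\delta_1$ and $\eta$, the condition therefore fails with probability at most $c_1/2$, and Theorem 1(i) holds over the restricted designs with $c_1/2$ in place of $c_1$.

## 3 Applications

One estimator attains both rates in (1.4). For $N\ge3$, let $I_j=[(j-1)\pi/N,j\pi/N]$. For $2\le j\le N$, choose smooth, even, periodic functions $\psi_j\ge0$, supported in $\pm I_j$, with
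$$\|\psi_j\|_1=1,\qquad\psi_j\le CN,\qquad|\psi_j''|\le CN^3.$$
Put $\hat m_j=n^{-1}\hat{\mathbf z}'T_n(\psi_j)\hat{\mathbf z}$ and $m_j(g)=(2\pi)^{-1}\int\psi_jg$. Given a model $\mathcal F$, let
$$\hat f\in\arg\min_{g\in\mathcal F}\ \max_{2\le j\le N}|\hat m_j/m_j(g)-1|. \tag{3.1}$$
The models below are compact and consist of densities that are positive and continuous on $(0,\pi]$, so a measurable minimizer exists. We need two auxiliary lemmas.

**Lemma 3.** *Let $f\in\mathcal S(\delta,L)$ with $0\le\delta\le d$. Then*
$$\|T_n(f)^{1/2}T_n(1/f)^{1/2}\|_2\le C. \tag{3.2}$$
*If $\delta\ge d_1>0$, there is $\iota>0$, depending only on $d_1$, $d$ and $L$, such that*
$$\|T_n(f)^{-1}T_n(|\lambda|^{-2\iota}f)T_n(f)^{-1}\|_2\le C. \tag{3.3}$$

**Proof.** See Appendix.

**Lemma 4.** *Assume* (A1), *$f\in\mathcal F\cap\mathcal S(\delta,L)$ with $0\le\delta\le d$, and $N\log N\le n$. Then $t=\max_j|\hat m_j/m_j(f)-1|$ satisfies*
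$$\sup_XE\,t\le C\{(N\log N/n)^{1/2}+N\varepsilon_n\}. \tag{3.4}$$
*When $t\le1/2$, each $I_j$ with $j\ge2$ contains a point $\xi_j$ such that $|\log\hat f(\xi_j)-\log f(\xi_j)|\le4t$.*

**Proof.** Write $A_j=T_n(\psi_j)$ and $m_j=m_j(f)$. On $I_j$ we have $f\asymp m_j\ge c$, so $\psi_j\le CNm_j/f$. By (3.2),
$$\|R_n^{1/2}A_jR_n^{1/2}\|_2\le CNm_j,\qquad\|A_jR_nA_j\|_2\le CN^2m_j. \tag{3.5}$$

Let $F_n$ be the Fejér kernel, so that $E(\mathbf z'A_j\mathbf z)/n=(2\pi)^{-1}\int f\,(\psi_j*F_n)$. The kernel is even and is bounded by $C/(n\lambda^2)$. Taking second differences of $\psi_j$ gives
$$|\psi_j*F_n-\psi_j|(\lambda)\le CN^2n^{-1}\{1+N\operatorname{dist}(\lambda,\pm I_j)\}^{-2}.$$
Let $l_j\ge\pi/N$ be the left endpoint of $I_j$. For $|\lambda|\ge l_j/2$ we have $f\le Cm_j$, and the integral of $f$ over the remaining frequencies is at most $Cl_jm_j$. It follows that
$$E(\mathbf z'A_j\mathbf z)/(nm_j)=1+O(N/n).$$

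By (3.5), $\{\mathbf z'A_j\mathbf z/(nm_j)\}^{1/2}$ is a $C(N/n)^{1/2}$-Lipschitz function of a standard normal vector. Also, $P_XA_j\mathbf z$ has a covariance matrix of rank at most $p$ and norm at most $CN^2m_j$. Gaussian concentration therefore yields
$$E\max_j\Big|\frac{\mathbf z'A_j\mathbf z}{nm_j}-1\Big|\le C\Big(\frac{N\log N}n\Big)^{1/2},\qquad E\max_j\frac{\|P_XA_j\mathbf z\|^2}{m_j}\le CN^2(p+\log N).$$
By (2.2),
$$|\hat{\mathbf z}'A_j\hat{\mathbf z}-\mathbf z'A_j\mathbf z|\le N^{-1}\|P_XA_j\mathbf z\|^2+CN\|P_X\mathbf z\|^2.$$
These bounds, (2.3) and $p/n\le\varepsilon_n$ give (3.4).

If $t\le1/2$, (3.1) implies $|\log\{m_j(\hat f)/m_j(f)\}|\le4t$. The ratio is a weighted average of $\hat f/f$ over $I_j$, and so equals its value at some point. □

### 3.1 Estimation of ARFIMA parameters

Let
$$f_{\boldsymbol\theta}(\lambda)=\sigma^2|1-e^{i\lambda}|^{-2\delta}\,|\vartheta(e^{i\lambda})/\varphi(e^{i\lambda})|^2,$$
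where $\varphi$ and $\vartheta$ are real polynomials of given maximal degrees with constant term one. The vector $\boldsymbol\theta$ collects $\delta$, $\sigma^2$ and the free coefficients.

**(A2).** The parameter set $\Theta$ is compact and convex, with nonempty interior. On $\Theta$, $\sigma^2>0$, $\delta\ge0$ and $\max\delta=d<1/2$. The two polynomials have no zeros in the closed unit disc and no common zeros, and at least one of them has its maximal degree.

**Theorem 2.** *Assume* (A1) *and* (A2). *For all large $n$, uniformly in $1\le p\le n$,*
$$\inf_{\hat{\boldsymbol\theta}}\sup_{\boldsymbol\theta\in\Theta}\sup_XE\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\asymp n^{-1/2}+(p/n)^{1-2d}. \tag{3.6}$$
*Moreover, the minimax absolute error for each nonzero linear function of $\boldsymbol\theta$ is at least a constant multiple of $(p/n)^{1-2d}$.*

**Proof.** Under (A2), $\boldsymbol\theta\mapsto f_{\boldsymbol\theta}$ is one-to-one, and the partial derivatives of $\log f_{\boldsymbol\theta}$ are linearly independent. For the ARMA part these are the usual identifiability properties. The parameter $\delta$ is determined by the behavior at zero, and its derivative is the only unbounded one.

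All these functions are real analytic on $(0,\pi)$. Hence the functions
$$(\log f_{\tilde{\boldsymbol\theta}}-\log f_{\boldsymbol\theta})/\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|,\qquad\tilde{\boldsymbol\theta}\ne\boldsymbol\theta,$$
have a compact closure in $C[1,2]$ that excludes zero. By equicontinuity, there is a fixed $N$ for which each of them exceeds $c$ in absolute value throughout some $I_j\subset[1,2]$. For this $N$, Lemma 4 shows that the estimator (3.1) satisfies $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le Ct$ when $t\le1/2$. The same holds when $t>1/2$, since $\Theta$ is bounded. Now (3.4) gives the upper bound.

For the lower bound, take $\boldsymbol\theta_0$ with $\delta=d$. We have $\|f_{\boldsymbol\theta}-f_{\boldsymbol\theta_0}\|_1\le C\|\boldsymbol\theta-\boldsymbol\theta_0\|$ on $\Theta$. Move a distance $c\varepsilon_n$ from $\boldsymbol\theta_0$ along a segment in $\Theta$ on which the given linear function is not constant, and apply (2.17). This gives the term $\varepsilon_n$. Two interior points that differ only in $\sigma^2$, by $cn^{-1/2}$, give the term $n^{-1/2}$ even when $\mathbf z$ is observed. □

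**Remark 3.** The first AR($\infty$) coefficient is a linear function of $\boldsymbol\theta$. So for $p=1$ neither it nor the memory parameter can be estimated faster than $n^{2d-1}$, uniformly over designs.

The cause is that $X$ is unknown. If $X$ is disclosed, replace $\hat{\mathbf z}$ in (3.1) by the generalized least squares residual with working covariance $W=T_n(|\lambda|^{-2d})$. This is ordinary detrending of $W^{-1/2}\mathbf z$, whose covariance is bounded. For fixed $N$, the matrices $W^{1/2}A_jW^{1/2}$ are bounded by (3.2). Thus (2.2) contributes only $O(p)$, and the proof above gives risk $O(n^{-1/2}+p/n)$. For $d=0.45$ and $p=1$, withholding the regressor changes the minimax rate from $n^{-1/2}$ to $n^{-1/10}$.

### 3.2 Estimation of $R_n^{-1}$

Fix $\alpha,M>0$ and put $\ell=\lceil\alpha\rceil-1$.

**(A3).** The model $\mathcal F$ consists of all $f=|1-e^{i\lambda}|^{-2\delta}e^{u}$ with $d_1\le\delta\le d$. Here $u$ is even and $2\pi$-periodic, its derivatives of orders $0,\dots,\ell$ are bounded by $M$, and $u^{(\ell)}$ is $(\alpha-\ell)$-Hölder with constant $M$. Either $d_1=d=0$ or $0<d_1\le d<1/2$.

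**Theorem 3.** *Assume* (A1) *and* (A3). *For all large $n$, uniformly in $1\le p\le n$,*
$$\inf_{\hat C}\sup_{f\in\mathcal F}\sup_XE\|\hat C-R_n^{-1}\|_2\asymp\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+1}}+\Big(\frac pn\Big)^{\frac{(1-2d)\alpha}{\alpha+1}}. \tag{3.7}$$

**Proof.** For the upper bound, use $\hat C=T_n(\hat f)^{-1}$ with $N\ge2\ell+5$ and
$$N\asymp\min\{(n/\log n)^{1/(2\alpha+1)},\ \varepsilon_n^{-1/(\alpha+1)}\}.$$
By (3.4), it suffices to bound the loss by $C\rho$, where $\rho=t+N^{-\alpha}$. The loss is bounded, so we may assume $t\le1/2$. On $(0,\pi]$ write
$$F(\lambda)=\log\hat f(\lambda)-\log f(\lambda)=\gamma\log\lambda+v(\lambda),$$
where $v$ has bounded $\alpha$-Hölder norm.

On $I_1\cup\dots\cup I_{2\ell+4}$, Taylor's theorem expresses $F$, up to $O(N^{-\alpha})$, as a linear combination of $\log x,1,x,\dots,x^\ell$, with $x=N\lambda$. By Rolle's theorem, a nonzero combination has at most $\ell+1$ positive zeros. The $\ell+2$ points $N\xi_2,N\xi_4,\dots,N\xi_{2\ell+4}$ lie in fixed disjoint compact subintervals of $(0,\infty)$, so interpolation at these points has a uniformly bounded inverse. By Lemma 4, all the coefficients, including $\gamma$, are $O(\rho)$.

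If $j>2\ell+4$, then $F$ is within $O(N^{-\alpha}+|\gamma|)$ of a polynomial of degree $\ell$ on $I_{j-2\ell}\cup\dots\cup I_j$. Interpolation at $\xi_j,\xi_{j-2},\dots,\xi_{j-2\ell}$ gives $|F|\le C\rho$ on $I_j$. Altogether,
$$|F(\lambda)|\le C\rho+|\gamma|\log^+\{1/(N|\lambda|)\},\qquad|\gamma|\le C\rho. \tag{3.8}$$

The densities $f_s=fe^{sF}$, $0\le s\le1$, belong to $\mathcal F$, and
$$\frac d{ds}T_n(f_s)^{-1}=-T_n(f_s)^{-1}T_n(Ff_s)T_n(f_s)^{-1}.$$
If $d_1>0$, (3.8) gives $|F|\le C\rho|\lambda|^{-2\iota}$, and (3.3) bounds the norm of this derivative by $C\rho$. If $d=0$, then $\gamma=0$ and the same bound is immediate. Integrating over $s$ proves the upper bound.

For the lower bound, let $g_0=|1-e^{i\lambda}|^{-2d}$. Take a smooth $\psi\ge0$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $2\le N\le2n$, choose a maximal set of points $\lambda_1,\lambda_2,\dots$ in $[1,2]$ spaced $3/N$ apart, and define
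$$g_i(\lambda)=g_0(\lambda)\exp\{aN^{-\alpha}\psi(N(|\lambda|-\lambda_i))\},\qquad i\ge1.$$
For a small constant $a>0$, all these densities belong to $\mathcal F$.

Let $x_i=n^{-1/2}(e^{\sqrt{-1}\,t\lambda_i})_{t\le n}$. For even $h$, the quantity $x_i^*T_n(h)x_i$ is the Fejér mean of $h$ at $\lambda_i$. For $g\in\mathcal F$ and $g^\circ=g1_{\{|\lambda|\le1/4\}}$, the function $g-g^\circ$ is bounded, and
$$\|T_n(g^\circ)x_i\|^2\le\|T_n(g^\circ)\|_2\;x_i^*T_n(g^\circ)x_i\le Cn\cdot n^{-1}.$$
Hence $\|T_n(g)x_i\|\le C$. The identity $A-B=B(B^{-1}-A^{-1})A$ now gives
$$\|T_n(g_i)^{-1}-T_n(g_j)^{-1}\|_2\ge c\,|x_i^*T_n(g_i-g_j)x_i|\ge caN^{-\alpha}. \tag{3.9}$$
The last inequality holds for $j=0$ because the Fejér kernel has mass at least $c$ within $1/(2N)$ of its center. It holds for all $j\ne i$ when $N=o(n)$, because the mass beyond distance $1/N$ is $O(N/n)$.

First take $N=2\lceil\varepsilon_n^{-1/(\alpha+1)}\rceil$. Then $\|g_1-g_0\|_1\le CaN^{-\alpha-1}\le c_0\varepsilon_n$ for small $a$. Inequalities (2.17) and (3.9) give the second term in (3.7).

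Next take $N\asymp(n/\log n)^{1/(2\alpha+1)}$. Even with $\mathbf z$ observed, the Kullback–Leibler divergence between the laws under $g_i$ and $g_0$ is at most
$$C\|T_n(g_i-g_0)\|_F^2\le Ca^2nN^{-2\alpha-1}\le Ca^2\log N.$$
There are at least $N/3$ alternatives. For small $a$, Fano's inequality and (3.9) give the first term. □

**Remark 4.** The first term in (3.7) is the rate found by Cai, Ren and Zhou (2013) for Toeplitz matrices with bounded spectral densities and no detrending, and the Fano argument above is of their type. The second term is the price of detrending by an unknown design. For fixed $p$ it dominates exactly when $d>\alpha/(4\alpha+2)$, a threshold smaller than $1/4$. For $d=0$, detrending leaves the rate unchanged exactly when $p=O\{n^{\alpha/(2\alpha+1)}(\log n)^{(\alpha+1)/(2\alpha+1)}\}$.

### 3.3 Spurious serial correlation

Detrending can create autocorrelation patterns that are absent from the underlying process; a well-known example is due to Nelson and Kang (1981). Lemma 2 tells us when such a pattern, produced from white noise, cannot be reliably recognized as an artifact. For a positive continuous spectral density $g$, put
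$$\kappa(g)=1-\|g\|_1/\max g.$$

**Theorem 4.** *Let $p/n\to\kappa$. Under the null hypothesis, the observed vector is Gaussian white noise of unknown variance, detrended by an unknown $n\times p$ matrix. Under the alternative, it is $N(0,T_n(g))$. A sequence of tests whose two error probabilities tend to zero, uniformly over the null, exists if $\kappa<\kappa(g)$ and does not exist if $\kappa>\kappa(g)$.*

**Proof.** Let $\kappa<\kappa(g)$. Choose an even continuous $\psi\ge0$ with $\|\psi\|_1=1$, so concentrated near the maximizers of $g$ that $\|g\|_1/\|\psi g\|_1<1-\kappa$. Consider the scale-invariant statistic $\|\hat{\mathbf z}\|^2/\hat{\mathbf z}'T_n(\psi)\hat{\mathbf z}$. Under the alternative it converges in probability to $\|g\|_1/\|\psi g\|_1$. Under the null with unit variance, its numerator has mean at least $n-p$, its denominator has mean at most $n$, and both have variance $O(n)$. Any threshold strictly between $\|g\|_1/\|\psi g\|_1$ and $1-\kappa$ therefore gives a consistent test.

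Let $\kappa>\kappa(g)$. Rescale the data so that $\max g<1$ and $1-\|g\|_1<\kappa$. Apply Lemma 2(b) with $\Sigma=I$ and $K=T_n(g)$. Then $K,D\ge cI$, $A_0\ge cn$, and $r\le p$ for large $n$. For $\sigma^2=1+y$ with $|y|\le an^{-1/2}$,
$$\operatorname{Cov}(\mathbf w_\sigma)=K+yKD,\qquad EY=-y\tau,\qquad\operatorname{Var}Y\le Cn,\qquad\operatorname{Cov}(\mathbf z\mid\mathbf w_\sigma)\ge cI.$$
For small $a$, (2.8) holds with $k=n$ and $\Xi=T_n(g)$. By (2.5) and (2.9), any region with probability at least $1/4$ under the alternative has probability at least $c$ under a mixture of null distributions. □

**Remark 5.** For an AR(1) process with coefficient $\varphi$, $\kappa(g)=2|\varphi|/(1+|\varphi|)$. Thus the critical proportion of regressors for imitating $\varphi=0.1$ is $2/11$.

## APPENDIX

**Proof of Lemma 1.** Identify a vector $v$ with $v(\lambda)=\sum_tv_te^{it\lambda}$. If $v_1,\dots,v_j$ are orthonormal, then $h=\sum_l|v_l(\lambda)|^2$ satisfies $0\le h\le n$ and $\|h\|_1=j$. Splitting the integral at $|\lambda|=j/n$ gives
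$$\sum_{l\le j}v_l'T_n(f)v_l=\|fh\|_1\le Cj(n/j)^{2d},$$
which proves the upper bounds.

For the lower bound, put $b=\lfloor n/j\rfloor$. Consider the $j$-dimensional space of vectors that are constant on each of $j$ consecutive blocks of length $b$ and vanish elsewhere. For such $v$, the function $v(\lambda)$ is the product of $\sum_{t=1}^be^{it\lambda}$ and a trigonometric polynomial in $b\lambda$. The first factor has modulus at least $2b/\pi$ on $|\lambda|\le\pi/b$, which is a full period of the second. Hence this interval carries at least a fraction $4/\pi^2$ of $\int|v(\lambda)|^2d\lambda$. Therefore $v'T_n(f)v\ge cb^{2d}\|v\|^2$, and the minimax principle completes the proof. □

**Proof of (2.6).** We have
$$\det(X'X)^{-1}=(2\pi)^{-r}\int_{\mathbb R^{r\times2}}\exp(-\|XB\|_F^2/2)\,dB.$$
If $\mu_1>\mu_2$ are the eigenvalues of $B'B$, the $E_0$-expectation of the integrand is $\prod_{l=1}^2\det(I+\mu_lS)^{-1/2}$. By the Wishart change of variables (Muirhead (1982), Chapters 2 and 3), Lebesgue measure on $\mathbb R^{r\times2}$ induces the measure
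$$\frac{\pi^{r+1/2}}{\Gamma(r/2)\Gamma(\nu)}(\mu_1\mu_2)^{\nu-1}(\mu_1-\mu_2)\,d\mu_1\,d\mu_2.$$
Put $\mu_l=e^{x_l}$ and $\Phi(x)=\nu x-\frac12\log\det(I+e^xS)$. Then
$$Z\le\frac{C\,2^{-r}}{\Gamma(r/2)\Gamma(\nu)}\iint e^{\Phi(x_1)+\Phi(x_2)}\,|e^{x_1}-e^{x_2}|\,dx_1\,dx_2. \tag{A.1}$$

Since $K=(I+S)^{-1}$, we have $e^{2\Phi(0)}=\det K$ and $|\Phi'(0)|=|r-1-\operatorname{tr}D|/2\le1/2$. Moreover,
$$\Phi''(x)=-\tfrac12\operatorname{tr}\{e^xS(I+e^xS)^{-2}\}\le-\tfrac12e^{-|x|}\tau.$$
Integrating twice gives
$$\Phi(x)-\Phi(0)\le|x|/2-(\tau/6)\min(x^2,|x|).$$
Also $|e^{x_1}-e^{x_2}|\le(|x_1|+|x_2|)e^{|x_1|+|x_2|}$. As $\tau\ge12$, the double integral in (A.1) is at most $C\tau^{-3/2}\det K$. □

**Proof of Lemma 3.** Let $\mathcal P$ be the orthogonal projection of $L^2(d\lambda/2\pi)$ onto the span of $e^{it\lambda}$, $1\le t\le n$. It is a difference of two modulated Riesz projections. By Hunt, Muckenhoupt and Wheeden (1973), the Riesz projection is bounded on $L^2(w)$ whenever $w$ is an $A_2$ weight, with a bound depending only on the $A_2$ constant. The weights $|\lambda|^a$ have uniformly bounded constants for $|a|\le a_0<1$. Consequently,
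$$Q_\zeta=|\lambda|^{-\zeta}f^{1/2}\,\mathcal P\,f^{-1/2}|\lambda|^{\zeta}$$
is bounded, uniformly in $n$ and $f$, for complex $\zeta$ with $|\zeta|\le(1/2-d)/2$. It is analytic in $\zeta$.

Multiplication by $f^{\pm1/2}$, restricted to the range of $\mathcal P$, is an isometry composed with $T_n(f^{\pm1})^{1/2}$. The left side of (3.2) is therefore the norm of $Q_0$, which proves (3.2).

For (3.3), we combine the identity of Kerzman and Stein (1978) with the analytic conjugation method of Coifman, Rochberg and Weiss (1976). Alexis, Aptekarev and Denisov (2022) use related arguments for orthogonal polynomials.

The operator $Q_0$ is idempotent. Let $\Pi$ be the orthogonal projection onto its range, and put $M_\iota=I+Q_\iota-Q_{-\iota}^*$. From $\Pi Q_0=Q_0$ and $\Pi Q_0^*=\Pi$ we get $\Pi M_0=Q_0$. Since $M_0-I$ is skew-adjoint, $M_0^{-1}$ has norm at most one. Cauchy's estimate shows that $M_\iota-M_0$ has norm $O(\iota)$. Hence $M_\iota^{-1}$ has norm at most two for a small fixed $\iota\in(0,d_1]$.

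The relations $M_0|\lambda|^\iota=|\lambda|^\iota M_\iota$ and $Q_0|\lambda|^\iota=|\lambda|^\iota Q_\iota$ now give
$$\Pi|\lambda|^\iota=|\lambda|^\iota Q_\iota M_\iota^{-1}. \tag{A.2}$$
If $v=T_n(f)^{-1}x$, then $\mathcal P(fv)=x$, that is, $f^{1/2}v=\Pi(f^{-1/2}x)$. Since $|\lambda|^{-\iota}f^{-1/2}$ is bounded, (A.2) implies
$$\big\||\lambda|^{-\iota}f^{1/2}v\big\|_{L^2}\le C\|x\|.$$
This is (3.3). □
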